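# THE CREDIT LINE NEEDED FOR SHORTFALL RISK MINIMIZATION WITH FINITELY MANY TRADES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor with less capital than the price of a claim hedges it in a one-stock Black–Scholes market with nonzero drift. He trades at $n$ stopping times of his choice and may end with a debt of at most $l$. For claims bounded by an affine function of the final stock price, the logarithmic asymptotics of the minimal expected shortfall is found as $n,l\to\infty$ at arbitrary relative speeds. For the same claims, the risk stays within a constant factor of the unconstrained risk exactly when $l\ge c^n\sqrt{n!}$ for some $c>0$ and all large $n$. For European claims of linear growth with almost everywhere continuous payoff, the factor is computed.

2020 *Mathematics Subject Classification:* Primary 91G20; Secondary 60G40, 93E20.

*Key words and phrases:* shortfall risk, credit line, discrete hedging, optimal stopping.

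## 1. Introduction

An investor whose capital $x$ is below the price $V^*$ of a claim $H$ may choose his final wealth $V_T$ so as to minimize $E(H-V_T)^+$. This problem has been studied with the condition $V_T\ge0$ (see [4], [9]) and without it (see [3], [11]).

Kociński [7] connects the two versions by adding a constant $l$ to both the claim and the capital. Nonnegativity then becomes the condition $V_T\ge-l$, so $l$ is a credit line. He shows that in a finite market a sufficiently large $l$ reproduces the unconstrained risk, and deduces that this risk equals
$$\sup_Q\,(E^QH-x)^+/\|dQ/dP\|_\infty ,$$
where $Q$ runs over the martingale measures. His argument leaves open how $l$ must grow with the number of periods, and what is lost when $l$ is smaller.

In this paper both questions are answered for the discrete time markets obtained by observing a Black–Scholes stock, with drift $\mu\ne0$ and Sharpe ratio of absolute value $\theta$, at $n$ stopping times in $[0,T]$. Let $R_n(x,l)$ be the least risk over all such markets and all strategies, and let $0<x<V^*$. If $H$ is bounded by an affine function of the final price, then
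$$\log R_n(x,l)\sim-\theta\sqrt{nT\,\Gamma(n^{-1}\log l)}\qquad(n,l\to\infty).\tag{1.1}$$
Here $\Gamma$ is the value of an explicit maximization in two variables. It is concave, $\Gamma(\alpha)\sim2\alpha$ near $0$, and it stays strictly below its limit $\Gamma(\infty)=3$. Hence no exponentially growing credit line attains even the exponent of the unconstrained problem.

The required size is located by a finer formula. Suppose in addition that $H$ is European with almost everywhere continuous payoff, and that $\sqrt n\,l^{-1/n}$ is bounded. Then
$$R_n(x,l)\sim(V^*-x)\exp\Big(-\theta\sqrt{3nT}\,(1-l^{-1/n})-\tfrac7{20}\theta^2T+\tfrac12\mu T\Big).\tag{1.2}$$
In particular, the credit line $c^n\sqrt{n!}$ multiplies the unconstrained risk asymptotically by $\exp(\theta\sqrt{3eT}/c)$. The lower bounds in (1.1) and (1.2) hold for every claim of finite price. They apply in particular to deterministic dates, for which sharpness is not claimed.

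With continuous trading, the problem with a credit line has the Neyman–Pearson solution of [4]. The unconstrained problem then degenerates because $dQ/dP$ is unbounded (cf. [1]). Binomial approximations with nonnegative wealth are treated in [2]. Quadratic hedging with a limited number of freely timed trades is studied in [8] and [5], and the reduction to two-point laws in Section 3.3 is in the spirit of the moment inequalities of [5]. The closest phenomenon known to us is the limit that transaction costs put on leverage [6]. These papers do not treat the joint dependence on credit and number of trades. Our lower bounds combine the standard verification method of optimal stopping with a Chernoff-type passage to a power loss.

Section 2 describes the model. Section 3 proves (1.2), then (1.1), and ends with a comparison with the binomial formula of [7].

## 2. The model

Let $W$ be a Brownian motion on $[0,\infty)$ with its augmented filtration $(\mathcal F_t)$, and fix $T>0$. The interest rate is zero and
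$$S_t=S_0\exp\big(\sigma W_t+(\mu-\sigma^2/2)t\big),\qquad \mu\sigma\neq0 .$$
Replacing $W$ by $-W$ if necessary, we give $\sigma$ the sign of $\mu$. Put $\theta=\mu/\sigma>0$ and $\nu=\theta-\sigma/2$. Let $Q$ be the equivalent martingale measure on $\mathcal F_T$. The symbol $E$ refers to the objective probability $P$.

An *$n$-period strategy* consists of stopping times $0=\tau_0\le\dots\le\tau_n=T$ and finite $\mathcal F_{\tau_k}$-measurable positions $\beta_k$. Its wealth process
$$V_t=x+\sum_{k<n}\beta_k(S_{t\wedge\tau_{k+1}}-S_{t\wedge\tau_k})$$
is a continuous local martingale under $Q$.

A *claim* is an $\mathcal F_T$-measurable $H\ge0$ with $V^*=E^QH<\infty$. It is *dominated* if $H\le A+BS_T$ for some constants $A,B\ge0$, and then we write $\bar V=A+BS_0$. It is *regular* if moreover $H=f(S_T)$, where $f$ is Lebesgue almost everywhere continuous and $0\le f(u)\le A+Bu$. Calls, puts and digital options are regular.

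For $x\in\mathbb R$ and $l\in[1,\infty]$ define, over $n$-period wealth processes $V$ and $D$,
$$R_n(x,l)=\inf\{E(H-V_T)^+:V_0=x,\ V_T\ge-l\},$$
$$d_n(l)=\inf\{ED_T:D_0=1,\ 0\le D_T\le l\}.$$
Both quantities are nonincreasing in $n$ and $l$. We think of $D$ as a deficit. For a dominated claim and $0<\bar V-x\le l$, the choice $V=A+BS-(\bar V-x)D$ gives
$$R_n(x,l)\le(\bar V-x)\,d_n\big(l/(\bar V-x)\big).\tag{2.1}$$

The letter $C$ denotes positive constants, which may change from line to line and do not depend on $n$.

## 3. The shortfall risk with a credit line

### 3.1. Reduction to the deficit

Put
$$Y_t=y-W_t-\nu t,\qquad h(y)=\frac{1-e^{-\sigma y}}\sigma,\qquad z(y)=\frac{h(y)}{h'(y)}=\frac{e^{\sigma y}-1}\sigma .$$
Both functions increase and equal $y(1+O(y))$ near $0$. Since $h(Y_t)$ is an affine function of $S_t$, a single position multiplies the deficit by $h(Y_t)/h(y)$. We call such a position, opened at any stopping time, a *bet from $y>0$*.

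For $s\ge0$ write $p=1+s$, and for $\lambda>0$ let $\mathcal Lv=\frac12v''-\nu v'+\lambda v$. On $(0,\infty)$,
$$\mathcal L(h^p)=h^p\Big(\lambda-\frac{p\theta}z+\frac{ps}{2z^2}\Big).\tag{3.1}$$

A *subsolution* is a function $v\ge0$ on $\mathbb R$, of at most exponential growth, which is locally a difference of convex functions and satisfies $\mathcal Lv\ge0$ as a measure. Upward jumps of $v'$ are thus allowed. By the Itô–Tanaka formula, $e^{\lambda t}v(Y_t)$ is then a submartingale.

A triple $(s,\lambda,\gamma)$ with $\lambda\ge p|\mu|$ and $0<\gamma\le1$ is *admissible* if for every $y>0$ there is a subsolution $v\le(h^+)^p$ with $v(y)\ge\gamma h(y)^p$.

**LEMMA 3.1.** *If $(s,\lambda,\gamma)$ is admissible, $D$ is an $n$-period wealth process and $\zeta\le T$ is a stopping time, then*
$$E[(D_T^+)^p\mid\mathcal F_\zeta]\ge\gamma^ne^{-\lambda(T-\zeta)}(D_\zeta^+)^p .$$

*Proof.* We use the strong Markov property at the dates $\tau_k\vee\zeta$. It then suffices to prove $E[e^{\lambda\tau}(D_\tau^+)^p]\ge\gamma D_0^p$ when $D=a_0+a_1S$, $D_0>0$ and $\tau$ is a bounded stopping time.

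If $\mu a_1\ge0$, then $D$ is a submartingale and the inequality is clear.

If $\mu a_1<0$ and $a_0/a_1\ge0$, then $0<a_1S\le D$. Since $\lambda\ge p|\mu|$, the process $e^{\lambda t}D_t^p$ is a submartingale.

In the remaining case $K=-a_0/a_1$ is positive, and $D$ is a positive multiple of $h(Y)$ with $Y=\sigma^{-1}\log(K/S)$. The inequality follows by optional sampling of $e^{\lambda t}v(Y_t)$, where $v$ is the subsolution corresponding to $Y_0$. ∎

**PROPOSITION 3.2.** *Let $H$ be a claim and $0<x<V^*$. Consider a sequence of pairs $(n,l)$ and admissible triples with $\lambda\to\infty$, where $s=0$ whenever $l=\infty$. Put $\pi=l^{-s}\gamma^ne^{-\lambda T}$, with $\infty^0=1$. Then*
$$\liminf R_n(x,l)/\pi\ge V^*-x .$$

*Proof.* Suppose that along a subsequence there are strategies with $V_T\ge-l$ and $E(H-V_T)^+\le M\pi$. We show that $M\ge V^*-x$.

Fix $K\ge1$. Let $\zeta$ be the first time $V$ equals $-K$, and let $F=\{\zeta\le T\}$. We have $(H-V_T)^+\ge V_T^-\ge l^{-s}(V_T^-)^p$. Hence Lemma 3.1, applied to $-V$, gives
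$$K\,E[e^{\lambda\zeta};F]\le M .$$
Thus $P(F)\le M/K$. Moreover, for each $t>0$ the probability of $\{t<\zeta\le T\}$ tends to $0$ under $P$, and therefore under $Q$. The total variation distance of $P$ and $Q$ on $\mathcal F_t$ tends to $0$ with $t$. Consequently $Q(F)-P(F)\to0$, and $\limsup Q(F)\le M/K$.

The process $V$ stopped at $\zeta$ is a $Q$-supermartingale, so
$$x\ge E^Q[H;F^c]-E^Q[(H-V_T)^+;F^c]-KQ(F).$$
The variable $(H-V_T)^+\mathbf 1_{F^c}$ is at most $H+K$. It tends to $0$ in probability because $\pi\to0$. Hence
$$V^*-x\le M+\limsup E^Q[H;F].$$
As $K\to\infty$ the last term vanishes, since $H\in L^1(Q)$. ∎

The next two lemmas will be used to replace $\bar V$ in (2.1) by $V^*$.

**LEMMA 3.3.** *If $x''<x<x'$, then*
$$R_{n+1}(x,l)\le\frac{x-x''}{x'-x''}R_n(x',l)+\frac{x'-x}{x'-x''}R_n(x'',l).$$

*Proof.* Take feasible wealth processes $V',V''$ starting from $x',x''$, with finite risks. Hold $\beta$ shares until the time $\tau\le T$ at which $x+\beta(S_t-S_0)$ first meets $V'$ or $V''$, and then follow the strategy that was met. If neither is met, put $\tau=T$. This uses $n+1$ periods. If $F$ is the event that $V'$ is met first, then $V_T\ge V_T'\mathbf 1_F+V_T''\mathbf 1_{F^c}$.

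Let $\beta\to\infty$. By Brownian scaling and the continuity of $V',V''$ at $0$, we have $\tau\to0$ and $P(F)\to(x-x'')/(x'-x'')$. For every integrable $X$, we have $E[X\mid\mathcal F_\tau]\to EX$ in $L^1$, so $E[X;F]-P(F)EX\to0$. Apply this to the two shortfalls. ∎

**LEMMA 3.4.** *If $H$ is regular and $x'>V^*$, then $R_n(x',l)\le C\exp(-n^{2/3}/C)$ for all sufficiently large $n$ and $l$.*

*Proof.* The function $A+Bu-f(u)$ is nonnegative and locally Riemann integrable. Hence there is $\psi\in C_c^\infty(\mathbb R)$ with $0\le\psi(\log u)\le A+Bu-f(u)$ and
$$\epsilon:=x'-\bar V+E^Q\psi(\log S_T)>0 .$$
Write $E^Q[\psi(\log S_T)\mid\mathcal F_t]=g(t,\log S_t)$. The function $g$ has bounded derivatives. Let $\Delta_t$ be its space derivative at $(t,\log S_t)$.

Put $\delta=n^{-1/3}$. Rebalance whenever $W$ has moved by $\delta$ or time $\delta^2$ has elapsed since the last date $\tau_k$, and hold $B-\Delta_{\tau_k}/S_{\tau_k}$ shares. Then
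$$V_t=A+BS_t-g(t,\log S_t)+\epsilon+\mathcal E_t,\qquad\mathcal E_t=\int_0^te_u(\mu\,du+\sigma\,dW_u),$$
where $e_u=\Delta_u-\Delta_{\tau_k}S_u/S_{\tau_k}$ satisfies $|e_u|\le C\delta$.

Let $\zeta$ be the minimum of $T$, $\tau_{n-1}$ and the first time $\mathcal E=-\epsilon$. After $\zeta$ hold $B$ shares. Then $V_T\ge-\|\psi\|_\infty$ and $(H-V_T)^+\le\|\psi\|_\infty\mathbf 1_{\{\zeta<T\}}$.

The variables $(\tau_{k+1}-\tau_k)/\delta^2$ are independent copies of a positive variable $\xi$ whose law does not depend on $n$. Markov's inequality and the exponential martingale inequality give, for large $n$,
$$P(\zeta<T)\le e^{T/\delta^2}(Ee^{-\xi})^{n-1}+e^{-1/(C\delta^2)}.\qquad∎$$

### 3.2. The critical credit line

In this subsection $l=l_n$, $\varepsilon=l^{-1/n}$, and $\sqrt n\,\varepsilon$ is assumed bounded. The case $l=\infty$, $\varepsilon=0$ is included. Set
$$c_0=\frac\mu2-\frac{7\theta^2}{20},\qquad\Lambda_n(l)=\exp\big(-\theta\sqrt{3nT}(1-l^{-1/n})+c_0T\big).$$

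**LEMMA 3.5.** *For large $n$ there are admissible triples with $\lambda\to\infty$, with $s=0$ if $l=\infty$, and with $l^{-s}\gamma^ne^{-\lambda T}=\Lambda_n(l)(1+o(1))$.*

*Proof.* Put
$$\delta=\sqrt{3T/n},\quad s=\theta\delta\varepsilon,\quad\omega^2=\frac{3\theta}\delta-\frac{\sigma^2}4,\quad\lambda=\frac{\omega^2+\nu^2}2=\frac{3\theta}{2\delta}+\frac{\theta^2-\mu}2 .$$
Note that $\varepsilon=O(\delta)$. The function $\phi(y)=e^{\nu y}\sin(\omega y)/\omega$ satisfies $\mathcal L\phi=0$. Let $y_1=3\delta/2$. Define $G=\phi/h^p$ on $(0,y_1]$ and $G=G(y_1)$ on $[y_1,\infty)$. On $(0,y_1]$,
$$G(y)=e^{\theta y}\,\frac{\sin\omega y}{\omega y}\,\frac{\sigma y/2}{\sinh(\sigma y/2)}\,h(y)^{-s}.$$
Since $\log(\sin r/r)=-r^2/6-r^4/180+O(r^6)$, we obtain, uniformly in $0<u\le3/2$,
$$\log G(\delta u)=\theta\delta\chi(u)-s\log\delta+O(\delta^3),\qquad\chi(u)=u-\frac{u^2}2-\frac{\theta\delta u^4}{20}-\varepsilon\log u .\tag{3.2}$$
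Differentiating the formula for $G$ gives $(\log G)'(y_1-)=-\theta/2+O(\delta)<0$.

Let $v=Gh^p$ on $(0,\infty)$ and $v=0$ elsewhere. Its derivative jumps upwards at $0$ and at $y_1$. On $(0,y_1)$ we have $\mathcal Lv=0$. On $(y_1,\infty)$ we have $\mathcal Lv\ge0$ by (3.1), because $\lambda\sim3\theta/(2\delta)$ while $p\theta/z(y_1)\sim2\theta/(3\delta)$. Thus $v$ is a subsolution. It is nondecreasing, and $v'(y)/v(y)\le C/(y\wedge y_1)$.

Given $y>0$, put $y'=y\wedge y_1$, $y_0=y'/n^2$ and $M=\max_{[y_0,y_1]}G$. The translate $v(\cdot-y_0)/M$ is a subsolution bounded by $(h^+)^p$. Its value at $y$ is at least
$$(1-Cn^{-2})\,h(y)^p\,G(y')/M .$$

It remains to estimate $G(y')/M$. The function $u\chi'(u)=u-u^2-\theta\delta u^4/5-\varepsilon$ is concave, with zeros at $\varepsilon(1+O(\varepsilon))$ and $1+O(\delta)$. So $\chi$ first decreases to a value $\chi_-$, then increases to a value $\chi_+$, and finally decreases to $\chi(3/2)=3/8+o(1)$. Here
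$$\chi_-=\varepsilon+\varepsilon\log(1/\varepsilon)+O(\delta^2),\qquad\chi_+=\tfrac12-\theta\delta/20+O(\delta^2).$$
For $\varepsilon=0$ the first phase is absent and $\chi_-=0$.

For $0<u\le3/2$ we have $\chi(u)\ge\chi_-$ and $\chi(u/n^2)-\chi(u)\le2\varepsilon\log n+2n^{-2}=o(1)$. Therefore
$$\max_{[u/n^2,\,3/2]}\chi-\chi(u)\le\chi_+-\chi_- .$$
By (3.2), the triple is admissible for some $\gamma$ with
$$\log\gamma=-\frac{\theta\delta}2+\frac{\theta^2\delta^2}{20}+\theta\delta\varepsilon+s\log\frac1\varepsilon+O(\delta^3),$$
where $s\log(1/\varepsilon)=0$ if $\varepsilon=0$. Finally, use $n\log(1/\varepsilon)=\log l$, $n\delta=\sqrt{3nT}$ and $n\delta^2=3T$. ∎

**LEMMA 3.6.** *We have $d_n(l)\le\Lambda_n(l)(1+o(1))$.*

*Proof.* If $l=\infty$, replace it by $n^n$. So we may assume $0<\varepsilon\le1/2$.

Fix a large integer $k_0$. Suppose that $k>k_0$ periods and time $t>0$ remain. Put $\delta=\sqrt{3t/k}$ and define $y$ by $h(y)=\varepsilon h(\delta)$. Bet from $y$ until $Y$ leaves $(0,\delta)$ or time runs out. Stop trading when the deficit is zero or only $k_0$ periods remain. A bet multiplies the deficit by at most $1/\varepsilon$, so $0\le D\le l$.

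Let $U_k(t)$ be the resulting expected final deficit per unit of present deficit. Thus $U_{k_0}=1$ and $U_k(0)=1$. We prove by induction on $k\in[k_0,n]$ that for $0\le t\le T$,
$$U_k(t)\le\exp(-\theta a_k\sqrt t+c_0t),\qquad a_k=(1-\varepsilon)\sqrt{3k}-Lk^{-1/4},\tag{3.3}$$
where $L=\frac32\sqrt3\,k_0^{3/4}$. Note that $|a_k|\le\sqrt{3k}$. Since $a_{k_0}\le-\frac12\sqrt{3k_0}$, (3.3) holds for $k=k_0$ if $k_0$ is large. The constants in the estimates below do not depend on $k$, $t$ or $k_0$.

Put $u=y/\delta$. Then $u=\varepsilon(1+O(\delta))$ and $u^2\le C/k$. Up to a bounded stopping time $\tau$, on the paths that have not hit $0$, the law of $Y$ has density
$$(y/Y_\tau)\exp\big(-\nu(Y_\tau-y)-\nu^2\tau/2\big)$$
with respect to the law of the three-dimensional Bessel process. This is Girsanov's theorem combined with the usual $h$-transform [10].

Under the Bessel law, with expectation $\mathbb E$, the hitting time of $\delta$ is $\delta^2\xi$, where $\mathbb Ee^{r^2\xi/2}=\sin(ur)/(u\sin r)$ for $0<r<\pi$. Hence
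$$\mathbb E\xi=\frac{1-u^2}3,\qquad\operatorname{Var}\xi=\frac{2(1-u^4)}{45},\qquad\mathbb Ee^\xi\le C .$$
The bet lasts for time $t\Theta$, where $\Theta=\min(3\xi/k,1)$. We have
$$\frac{e^{-\nu r}h(r)}r=e^{-\theta r}\,\frac{\sinh(\sigma r/2)}{\sigma r/2},$$
and the last factor lies between $1$ and $e^{\sigma^2r^2/24}$. The induction hypothesis therefore gives
$$\log U_k(t)\le-\theta\delta(1-u)+\frac{\sigma^2t}{8k}-\theta a_{k-1}\sqrt t+c_0t+\log\mathbb Ee^X,$$
where
$$X=\theta a_{k-1}\sqrt t\,\big(1-\sqrt{1-\Theta}\big)-c_1t\Theta+\theta\delta\mathbf 1_{\{\Theta=1\}},\qquad c_1=c_0+\frac{\nu^2}2=\frac{3\theta^2}{20}+\frac{\sigma^2}8 .$$

Now $|X|\le C\xi\sqrt{t/k}$. So for large $k_0$,
$$\log\mathbb Ee^X\le\mathbb EX+\tfrac12\operatorname{Var}X+C(t/k)^{3/2}.$$
Moreover
$$X=\frac{3\xi}k\Big(\frac{\theta a_{k-1}\sqrt t}2-c_1t\Big)+O\big(\xi^2\sqrt t\,k^{-3/2}\big),$$
which yields
$$\mathbb EX\le\frac{\theta a_{k-1}\sqrt t}{2k}-\frac{c_1t}k+\frac{C\sqrt t}{k^{3/2}},\qquad\operatorname{Var}X\le\frac{3\theta^2t}{10k}+\frac{C\sqrt t}{k^{3/2}} .$$
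The terms in $t/k$ cancel, and we are left with
$$\log U_k(t)\le c_0t-\theta\sqrt t\,\Big[\Big(1-\frac1{2k}\Big)a_{k-1}+(1-\varepsilon)\sqrt{3/k}-Ck^{-3/2}\Big].$$
For large $k$,
$$\Big(1-\frac1{2k}\Big)\sqrt{3(k-1)}+\sqrt{3/k}=\sqrt{3k}+O(k^{-3/2}),$$
$$k^{-1/4}-\Big(1-\frac1{2k}\Big)(k-1)^{-1/4}\ge\frac{k^{-5/4}}8 .$$
So the bracket is at least $a_k+Lk^{-5/4}/8-Ck^{-3/2}$, which is at least $a_k$ if $k_0$ is large. This proves (3.3). Take $k=n$ and $t=T$. ∎

**THEOREM 3.7.** *Let $0<x<V^*$ and let $\sqrt n\,l_n^{-1/n}$ be bounded.*

(i) *For every claim, $\liminf R_n(x,l_n)/\Lambda_n(l_n)\ge V^*-x$.*

(ii) *For a dominated claim, $\limsup R_n(x,l_n)/\Lambda_n(l_n)\le\bar V-x$.*

(iii) *For a regular claim, $R_n(x,l_n)/\Lambda_n(l_n)\to V^*-x$.*

*Proof.* Item (i) follows from Proposition 3.2 and Lemma 3.5.

For fixed $K>0$, both $\Lambda_n(l_n/K)$ and $\Lambda_{n-1}(l_n/K)$ are at most $(1+o(1))\Lambda_n(l_n)$. Hence (2.1) and Lemma 3.6 give (ii).

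For (iii), fix $x'>V^*$ and $N>0$, and apply Lemma 3.3 with $x''=-N$. By Lemma 3.4, $R_{n-1}(x',l_n)=o(\Lambda_n(l_n))$. Bounding $R_{n-1}(-N,l_n)$ by (2.1) and Lemma 3.6, we get
$$\limsup\frac{R_n(x,l_n)}{\Lambda_n(l_n)}\le\frac{(x'-x)(N+\bar V)}{x'+N}.$$
Let $N\to\infty$ and then $x'\downarrow V^*$. ∎

**COROLLARY 3.8.** *Let $H$ be dominated, $0<x<V^*$ and $l_n\ge1$. The ratio $R_n(x,l_n)/R_n(x,\infty)$ stays bounded as $n\to\infty$ if and only if $\liminf l_n^{1/n}/\sqrt n>0$. If $H$ is regular and $\sqrt n\,l_n^{-1/n}\to\kappa\in[0,\infty]$, then the ratio tends to $\exp(\theta\kappa\sqrt{3T})$.*

*Proof.* If $\sqrt n\,l_n^{-1/n}$ is bounded, apply Theorem 3.7 to $l_n$ and to $\infty$. Along a subsequence on which it tends to infinity, we eventually have $l_n\le(\sqrt n/\kappa')^n$ for each fixed $\kappa'$. By monotonicity, the lower limit of the ratio along this subsequence is at least $e^{\theta\kappa'\sqrt{3T}}(V^*-x)/(\bar V-x)$. Let $\kappa'\to\infty$. ∎

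By Stirling's formula, $l_n=c^n\sqrt{n!}$ corresponds to $\kappa=\sqrt e/c$.

### 3.3. Smaller credit lines

For $0<a\le1$ and $b>0$, let $\rho$ be the random variable with mean $1$ and values $1-a$ and $1+b$. Put $m_2=E\rho^2-1=ab$ and $m_3=(E\rho^3-1)/3$, and define
$$J=\frac{m_2^2}{m_3}=\frac{3ab}{3+b-a},$$
$$I=E\rho\log\rho=\frac{b(1-a)\log(1-a)+a(1+b)\log(1+b)}{a+b}.$$
The function in (1.1) is
$$\Gamma(\alpha)=\sup\{J(a,b):I(a,b)\le\alpha\}\quad(0<\alpha<\infty),\qquad\Gamma(\infty)=3 .$$

**LEMMA 3.9.** *For each $\alpha\in(0,\infty)$ there are $m>1$, $\lambda_0>0$, $\eta>0$ and a $C^1$ function $w\ge0$ vanishing outside $[1,m]$, with maximum $w^*$, such that:*

(i) *the function $q(u)=2\lambda_0u-2+\eta/u$, $u>0$, is positive outside a compact subinterval of $(1,m)$, and $(uw)''=q$ on $(1,m)$;*

(ii) *$\Gamma(\alpha)=4\lambda_0(w^*+\eta\alpha)$, and the supremum defining $\Gamma(\alpha)$ is attained with $a<1$.*

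*Moreover, $\Gamma$ is concave, $\Gamma(\alpha)<3$, $3\tanh(\alpha/2)\le\Gamma(\alpha)\le2\alpha$, and $\Gamma(\alpha)\sim2\alpha$ as $\alpha\to0$.*

*Proof.* Fix $m>1$, and subtract from $1/u$ its projection in $L^2[1,m]$ onto the affine functions. The difference is orthogonal to $1$ and $u$, so it changes sign at least twice in $(1,m)$. Multiplied by $u$, it is a quadratic polynomial with constant term $1$. It therefore equals $(1-u/u_-)(1-u/u_+)/u$ with $1<u_-<u_+<m$. A positive multiple of it has the form $q$, with $\lambda_0,\eta>0$.

Define
$$w(u)=\int_1^u(1-r/u)\,q(r)\,dr\quad\text{on }[1,m],\qquad w=0\ \text{ elsewhere}.$$
By orthogonality, $w$ and $w'$ vanish at both endpoints, and (i) holds. We have $u^2w'(u)=\int_1^urq(r)\,dr$, and $q$ has signs $+,-,+$. Thus $w$ increases up to a unique maximum point $u_0$ and then decreases. In particular $w\ge0$. All these objects depend continuously on $m$.

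Let $F(u)=\lambda_0u^3/3-u^2+\eta u\log u$, so that $F''=q$. The function $F(u)-uw(u)$ is convex on $[0,\infty)$ and affine on $[1,m]$. Jensen's inequality for the variable $u\rho$, together with $w\ge0$, gives
$$um_2-\lambda_0u^2m_3-\eta I\le w(u)\le w^*\qquad(u>0).$$
Maximizing over $u$, we obtain
$$J\le4\lambda_0(w^*+\eta I).\tag{3.4}$$
Let $\rho_m$ be the mean-one variable with values $1/u_0$ and $m/u_0$. For $\rho=\rho_m$ and $u=u_0$ both inequalities in the preceding display are equalities, so $\rho_m$ gives equality in (3.4). This proves (ii) for $\alpha=\alpha_m:=I(\rho_m)$.

It remains to show that $\alpha_m$ takes every positive value. Clearly $\alpha_m\to0$ as $m\to1$. The identity $\int_1^mq=0$ reads
$$\lambda_0(m^2-1)+\eta\log m=2(m-1),$$
so $\lambda_0\eta\le4/\log m$. By (3.4), every $\rho$ satisfies $J(\rho)\le J(\rho_m)+4\lambda_0\eta I(\rho)$. Since $J\le3ab/(2+b)<3$ and $\sup J=3$, it follows that $J(\rho_m)\to3$ as $m\to\infty$. This forces $a\to1$ and $b\to\infty$, and hence $\alpha_m\to\infty$. Continuity now gives every $\alpha$.

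By (3.4) and (ii), $\Gamma$ is a minimum of affine functions, hence concave. It is below $3$ because the supremum is attained. The choice $a=1$, $b=e^\alpha-1$ gives $\Gamma(\alpha)\ge3\tanh(\alpha/2)$. For $\lambda_0=1$ and $\eta=1/2$ the function $F$ is itself convex, and the same argument with $w=0$ gives $J\le2I$. Finally, $a=b\to0$ gives $J=a^2\sim2I$. ∎

**LEMMA 3.10.** *With the data of Lemma 3.9, there is a constant $C_0$ such that*
$$s=\theta\eta\delta,\qquad\lambda=\theta\lambda_0/\delta+C_0,\qquad\gamma=1-\theta\delta w^*$$
*is an admissible triple for all small $\delta>0$.*

*Proof.* Let $g(y)=1-\theta\delta w(y/\delta)$ and $v=(h^+)^pg$. Then $\gamma(h^+)^p\le v\le(h^+)^p$, and $v$ is $C^1$. On $(0,\infty)$,
$$\mathcal Lv=g\,\mathcal L(h^p)+h^p\big(g''/2+(p/z-\nu)g'\big).$$
For $y=\delta u$ with $1<u<m$ we have $1/z=1/(\delta u)+O(1)$. Hence (3.1) gives
$$\frac{\mathcal Lv}{h^p}=C_0g+\frac\theta\delta\cdot\frac{q(u)-(uw)''}{2u}+O(1)=C_0g+O(1),$$
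where the error does not depend on $C_0$.

For the other $y>0$, put $\tilde u=z(y)/\delta$. If $\delta$ is small, then $q(\tilde u)>0$ by Lemma 3.9(i) and the monotonicity of $z$. In this range
$$\frac{\mathcal Lv}{h^p}=C_0-\theta^2\eta\lambda_0+\frac{p\theta}\delta\cdot\frac{q(\tilde u)}{2\tilde u}.$$
Thus $v$ is a subsolution if $C_0$ is large. ∎

**LEMMA 3.11.** *For $0<\alpha<\infty$,*
$$\limsup n^{-1/2}\log d_n(e^{\alpha n})\le-\theta\sqrt{T\Gamma(\alpha)} .$$

*Proof.* Fix $a<1$ and $b$ with $I(a,b)<\alpha$. Fix $\epsilon\in(0,1)$ and put $\delta^2=(1-\epsilon)T/(nm_3)$. Make $n$ successive bets from $\delta$, closing each when $Y$ leaves $((1-a)\delta,(1+b)\delta)$. For the moment we ignore the horizon and the credit line.

Let $\rho_j$ be the factor by which the $j$th bet multiplies the deficit, and let $\delta^2\xi_j$ be its duration. The pairs $(\rho_j,\xi_j)$ are i.i.d. The $\rho_j$ are bounded away from $0$ and $\infty$, and the $\xi_j$ have an exponential moment, both uniformly in $n$. As $n\to\infty$, the pair converges in law to the exit position and exit time $(\rho,\xi)$ of a Brownian motion started at $1$ in $(1-a,1+b)$. Optional stopping gives $E\xi=m_2$ and $E\rho\xi=m_3$. Since $h''/2-\nu h'=-\theta h'$, Dynkin's formula yields
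$$E\rho_1=1-\theta\delta(m_2+o(1)).$$

Let $D_k=\rho_1\cdots\rho_k$. During the $k$th bet the deficit is at most $C_1D_k$, for a constant $C_1$. Put
$$F_k=\{\delta^2(\xi_1+\dots+\xi_k)\ge T\}\cup\{C_1D_k\ge e^{\alpha n}\}.$$
Let $\tilde P$ have density $D_n/(E\rho_1)^n$. Under $\tilde P$ the pairs are still i.i.d., and the means of $\xi_j$ and $\log\rho_j$ tend to $m_3$ and $I$ respectively. By Chernoff's bound, $\tilde P(F_k)\le Ce^{-n/C}$ for all $k\le n$.

Now stop trading at time $T$, or earlier if the deficit reaches $e^{\alpha n}$. If this happens during the $k$th bet, then $F_k$ occurs and the final deficit is at most $C_1D_k$. Since $E[D_k;F_k]=(E\rho_1)^k\tilde P(F_k)$, we get
$$d_{n+1}(e^{\alpha n})\le(E\rho_1)^n+Cne^{-n/C}=\exp\big(-\theta\sqrt{(1-\epsilon)nTJ}+o(\sqrt n)\big).$$
By Lemma 3.9 and the continuity of $\Gamma$, we may take $(1-\epsilon)J$ arbitrarily close to $\Gamma(\alpha)$. ∎

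**THEOREM 3.12.** *Let $0<x<V^*$ and $l_n\to\infty$, the value $l_n=\infty$ being allowed. For every claim,*
$$\log R_n(x,l_n)\ge-(1+o(1))\,\theta\sqrt{nT\,\Gamma(n^{-1}\log l_n)} .$$
*For dominated claims the two sides are asymptotically equal.*

*Proof.* By passing to subsequences, we may assume that $n^{-1}\log l_n\to\alpha\in[0,\infty]$.

Suppose $0<\alpha<\infty$. Apply Proposition 3.2 to the triple of Lemma 3.10 with $\delta^2=\lambda_0T/(n(w^*+\eta\alpha))$. By Lemma 3.9(ii),
$$-\log\pi=\theta\delta n(w^*+\eta\alpha)+\theta\lambda_0T/\delta+o(\sqrt n)=\theta\sqrt{nT\Gamma(\alpha)}+o(\sqrt n).$$
This is the lower bound. For $\alpha=\infty$ the lower bound follows from $R_n(x,l_n)\ge R_n(x,\infty)$ and Theorem 3.7(i). In both cases the upper bound follows from (2.1) and Lemma 3.11, applied with $\alpha'<\alpha$ and $\alpha'\uparrow\alpha$.

Suppose $\alpha=0$, so that $n\Gamma(n^{-1}\log l_n)\sim2\log l_n$. By (3.1), the triple $(s,\,p\theta^2/(2s),\,1)$ is admissible for small $s>0$, with $v=(h^+)^p$. The choice $s=\theta\sqrt{T/(2\log l_n)}$ gives
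$$-\log\pi=\theta\sqrt{2T\log l_n}+\theta^2T/2,$$
and Proposition 3.2 yields the lower bound.

For the upper bound, fix $\alpha'>0$ and use only $\lfloor\log(l_n/(\bar V-x))/\alpha'\rfloor$ periods, which is at most $n$ for large $n$. By (2.1) and Lemma 3.11,
$$\log R_n(x,l_n)\le-(1+o(1))\,\theta\sqrt{T\log l_n\cdot\Gamma(\alpha')/\alpha'} .$$
Let $\alpha'\to0$. ∎

### 3.4. The binomial model

Consider the $n$-step binomial approximation of $S$, with price ratios $e^{\pm\sigma\sqrt{T/n}}$ and mean return $\mu T/n+O(n^{-2})$ per step. In this market Theorem 3.16 of [7] gives the unconstrained risk
$$(V^*_n-x)\exp\big(-\theta\sqrt{nT}+O(1)\big),$$
where $V_n^*>x$ is the binomial price of the claim. The optimal strategy given there removes the deficit after a favourable move and multiplies it by $2+O(n^{-1/2})$ after an unfavourable one. It therefore uses credit $2^{n+o(n)}$. In the notation of Section 3.3 this is the point $a=b=1$, where $J=1$ and $I=\log2$.

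That point does not lie on the optimal curve. The pair $a=4/5$, $b=9/5$ has $I<0.67<\log2$ and $J=1.08$. By Theorem 3.12, an investor in the Black–Scholes market who has the same number of trades and the same credit, but chooses his dates, improves the binomial exponent by the factor $\sqrt{\Gamma(\log2)}>1$ for every dominated claim. With credit $e^{\alpha n}$ the best possible factor is $\sqrt{\Gamma(\alpha)}<\sqrt3$. By Corollary 3.8, he comes within a constant factor of his unconstrained risk only with a credit line of at least $c^n\sqrt{n!}$ for some $c>0$.
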